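# Rigidity of pseudomonotone variational inequalities in the optimal control of analytic control-affine systems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks which optimal control problems lead to pseudomonotone variational inequalities. We treat $C^1$ terminal costs for analytic, accessible, control-affine systems with compact convex control constraints. Suppose that the cost has a unique best reachable state and that this target is regular, that is, reached by an interior control with controllable linearization. We prove that the gradient is then pseudomonotone if and only if a time-dependent, locally invertible change of state variables makes the system linear and the cost pseudoconvex. The weaker Minty condition forces the endpoint map to be homogeneous in suitable coordinates at the target. Unless the system is linearizable, this condition fails for almost every regular target. In state dimension at least two, all convex costs give pseudomonotone operators exactly when the endpoint map is linear-fractional. For a single arbitrary cost, pseudomonotonicity implies that, near generic intermediate states, the state variables affecting the cost can be chosen as convex functionals of the control.

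**Keywords** Variational inequality · Pseudomonotone operator · Minty condition · Optimal control problem · Linearization

## 1 Introduction

Variational inequalities provide a common language for optimality and equilibrium conditions [8]. In particular, when a system is affine in the control and the cost is terminal, the Pontryagin maximum principle is a variational inequality in $L_2$. Projection methods can therefore be used to compute optimal controls [11, 18].

The convergence theory of these methods began with monotone operators [13]. It was later extended to pseudomonotone operators, which include the gradients of pseudoconvex functions [4, 8, 10]. Several methods require only that the Minty variational inequality have a solution [2, 21, 25].

Vuong and Shehu [23] proved strong convergence of an extragradient-type method for pseudomonotone, uniformly continuous and sequentially weakly continuous operators, and applied it to optimal control. Their control examples have linear dynamics and convex costs, so the operators are monotone. Their nonmonotone examples are not control problems. For nonlinear dynamics their continuity hypotheses hold automatically (Remark 3.3), and everything depends on pseudomonotonicity. This raises the question: *which nonlinear control systems become tractable when monotonicity is relaxed to pseudomonotonicity or to the Minty condition?*

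Sufficient conditions for convexity are known for some nonlinear systems [19]. In the other direction, Pighin [17] and Christof and Hafemeyer [5] showed that nonlinear tracking problems have several solutions for suitably chosen data. Those results fix the form of the cost and vary the desired state. Rigidity phenomena are also known for additively decomposed quasiconvex functions [7] and for maps that are pseudomonotone together with their negatives [3]. To our knowledge, no earlier result recovers the structure of the dynamics from the pseudomonotonicity of one problem.

We obtain such results for analytic, accessible, control-affine systems (Assumption 3.1). Call a state a *regular target* if it is reached by an interior control with controllable linearization. Our contributions are as follows.

- Suppose that one cost, minimized only at one regular target, has a pseudomonotone gradient. Then the entire system is linear after a time-dependent, locally invertible change of state variables. This follows from a sharp bound on the dimension of the set of minimizers (Theorem 4.2).
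- In state dimension $n\ge2$, all convex costs give pseudomonotone operators if and only if the endpoint map is linear-fractional (Theorem 4.4).
- We characterize the regular targets that admit a cost, minimized only there, satisfying the Minty condition. Unless the system is linearizable, they form a null set (Theorem 4.6).
- With no assumption on the minimizers, and hence also for bang-bang problems, pseudomonotonicity yields convex state variables near generic intermediate states (Theorem 4.7). For autonomous driftless systems it forces the cost to depend only on $\int_0^Tu\,dt$ (Theorem 4.8).

The main tool is to cut controls at an intermediate time and exchange their tails. The underlying view of a state as a class of past inputs with the same futures comes from realization theory [15].

Section 2 collects preliminaries, and Section 3 introduces the control problem and its linear part. The main results are proved in Section 4 and applied in Section 5. Section 6 contains final remarks.

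## 2 Definitions and preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$.

**Definition 2.1** A mapping $A:C\to H$ is called

(a) *monotone* if $\langle Au-Av,u-v\rangle\ge0$ for all $u,v\in C$;

(b) *pseudomonotone* if $\langle Au,v-u\rangle\ge0$ implies $\langle Av,v-u\rangle\ge0$;

(c) *quasimonotone* if $\langle Au,v-u\rangle>0$ implies $\langle Av,v-u\rangle\ge0$.

Each property implies the next. A property holds *locally at* $\bar u$ if it holds on the intersection of $C$ with an open ball of $H$ centered at $\bar u$. We call a function *pseudoconvex* if its gradient is pseudomonotone, cf. [10].

The solution sets of the variational inequality and of its Minty form are

$$\mathrm{SOL}=\{u^*\in C:\langle Au^*,u-u^*\rangle\ge0\ \ \forall u\in C\},$$

$$M(A,C)=\{u^*\in C:\langle Au,u-u^*\rangle\ge0\ \ \forall u\in C\}.$$

The *Minty condition* is $M(A,C)\neq\emptyset$.

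**Lemma 2.2** ([23, Lemma 2.7]) *If $A$ is continuous and pseudomonotone, then $\mathrm{SOL}=M(A,C)$, and this set is convex.*

**Lemma 2.3** *Let $A$ be continuous and be the gradient of $J$ along segments of $C$.*

(i) *If $A$ is quasimonotone on a convex subset of $C$, then the sublevel sets of $J$ in that subset are convex.*

(ii) *$u^*\in M(A,C)$ if and only if $J$ is nondecreasing along every segment of $C$ issuing from $u^*$.*

*Proof* (i) Let $j(s)=J(u+s(v-u))$. If $j(s)>\max\{j(0),j(1)\}$ for some $s\in(0,1)$, then $j'(a)>0>j'(b)$ for some $a<b$. This contradicts quasimonotonicity.

(ii) For $u_s=u^*+s(u-u^*)$ we have $s\frac{d}{ds}J(u_s)=\langle Au_s,u_s-u^*\rangle$. □

Analytic always means real analytic. We use the identity theorem and the analytic inverse and implicit function theorems in Banach spaces [24]. The inverse function theorem gives the following statement.

**Lemma 2.4** *Let $F$ and $\Gamma$ be analytic maps from an open subset of a Banach space into $\mathbb R^n$ and $\mathbb R^k$, and let $DF(\bar u)$ be onto. Near $\bar u$, the map $F$ is open and its level sets are analytic submanifolds with tangent spaces $\ker DF(u)$. If $\ker DF(u)\subset\ker D\Gamma(u)$ near $\bar u$, then $\Gamma=\gamma\circ F$ near $\bar u$ for a unique analytic germ $\gamma$.*

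We also need the local fundamental theorem of projective geometry.

**Lemma 2.5** ([20]) *Let $n\ge2$. A continuous injective map from an open ball of $\mathbb R^n$ into $\mathbb R^n$ that sends every segment into a line is the restriction of an invertible projective transformation.*

## 3 The control problem and its linear part

Let $H=L_2([0,T],\mathbb R^m)$ and $C=\{u\in H:u(t)\in U\text{ a.e.}\}$. We minimize $J(u)=\phi(x_u(T))$ over $C$, where $x_u$ solves

$$\dot x=f(t,x)+G(t,x)u,\qquad x(0)=x_0. \tag{1}$$

The columns of $G$ are denoted by $g_1,\dots,g_m$. The following assumption is in force throughout Sections 3 and 4.

**Assumption 3.1**

(a) $U\subset\mathbb R^m$ is compact and convex, with nonempty interior.

(b) $f$ and $G$ are analytic on a neighborhood of $[0,T]\times\Omega$, where $\Omega\subset\mathbb R^n$ is open and connected. The trajectories $x_u$, $u\in C$, exist on $[0,T]$ and lie in one compact subset of $\Omega$.

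(c) The system is accessible: its linearization along some $u\in C$ is controllable on $[0,T]$.

A *cost* is any $\phi\in C^1(\Omega)$. Put $E_t(u)=x_u(t)$ and $E=E_T$. The reachable set is $R=E(C)$, and the *fiber* over $y$ is $\mathcal F_y=\{u\in C:E(u)=y\}$. We say that $\phi$ *aims at* $y$ if $y$ is the only minimizer of $\phi$ on $R$. In that case $\mathcal F_y$ is the set of optimal controls.

Let $\Phi_u$ be the fundamental matrix of the linearization along $u$, with $\Phi_u(0)=I$. Then (see, e.g., [22])

$$DE_t(u)v=\Phi_u(t)\int_0^tK_u(s)v(s)\,ds,\qquad K_u(s):=\Phi_u(s)^{-1}G(s,x_u(s)). \tag{2}$$

The linearization is controllable on an interval exactly when $\lambda^\top K_u=0$ on that interval implies $\lambda=0$. The gradient of $J$ is

$$(Au)(s)=G(s,x_u(s))^\top p_u(s),\qquad p_u(s):=\Phi_u(s)^{-\top}\Phi_u(T)^\top\nabla\phi(E(u)). \tag{3}$$

From now on $A$ denotes this operator. The next lemma is standard.

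**Lemma 3.2** *The functions $x_u,\Phi_u,K_u$ depend analytically on $u$ in an open convex neighborhood $\mathcal O$ of $C$ in $L_\infty$. They converge uniformly along every sequence of $C$ that converges weakly in $H$, and their limits correspond to the weak limit.*

*Proof* By Gronwall's inequality, trajectories exist for all $u$ within a fixed small $L_\infty$-distance of $C$. Analyticity follows from the implicit function theorem, applied to the integral equations for $(x_u,\Phi_u)$. These equations are affine in $u$, so the Arzelà–Ascoli theorem and uniqueness give the second assertion. □

*Remark 3.3* Since $C$ is weakly compact, $R$ is compact and $J$ attains its minimum. Moreover, $A$ maps weakly convergent sequences to strongly convergent ones, and hence is uniformly continuous on $C$. Among the hypotheses of [23, Theorem 4.4] on the problem data, only pseudomonotonicity is in doubt.

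Unless we say "locally at $\bar u$" in the sense of Section 2, neighborhoods of controls are taken in $L_\infty$. A control $u$ is *regular* if it lies in the $L_\infty$-interior of $C$ and $DE(u)$ is onto. Its endpoint is a *regular target*.

**Lemma 3.4**

(i) *The regular controls are open in $L_\infty$ and dense in $C$. The regular targets are open in $\mathbb R^n$ and dense in $R$.*

(ii) *Every regular control is a limit in $H$ of regular controls that are polynomial in $t$ and have the same endpoint.*

(iii) *Let $\bar u$ be regular and polynomial, and let $y=E(\bar u)$. The linearization along $\bar u$ is controllable on every subinterval. For $0<t<T$, each $\xi$ near $E_t(\bar u)$ is steered to $y$ by an admissible control $w(\xi)$ on $[t,T]$. The map $w$ is analytic, and $w(E_t(\bar u))=\bar u|_{[t,T]}$.*

*Proof* (i) By Assumption 3.1(c), for suitable $v_1,\dots,v_n$ the analytic function $\det[DE(u)v_1,\dots,DE(u)v_n]$ is not identically zero on $\mathcal O$. It is therefore nonzero on a dense open set. The interior of $C$ is dense in $C$, and Lemma 2.4 gives the assertion on targets.

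(ii) A regular control $u$ takes its values in a compact subset of $\operatorname{int}U$. Mollification and the Weierstrass theorem give polynomials $q_k\to u$ in $H$ with values in one compact subset of $\operatorname{int}U$. Choose polynomials $v_1,\dots,v_n$ whose images under $DE(u)$ form a basis.

By Lemma 3.2 and (2), the maps $F_k(a)=E(q_k+\sum a_jv_j)$ converge in $C^1$ near $a=0$ to $F(a)=E(u+\sum a_jv_j)$. As $DF(0)$ is invertible, for large $k$ there are $a_k\to0$ with $F_k(a_k)=F(0)$ and $DF_k(a_k)$ invertible.

(iii) The matrix $K_{\bar u}$ is analytic in time. If $\lambda^\top K_{\bar u}$ vanishes on a subinterval, it vanishes on $[0,T]$, so $\lambda=0$. Controllability on $[t,T]$ and the implicit function theorem give $w$. □

**Definition 3.5** Let

$$\Lambda=\{\lambda\in\mathbb R^n:\ \lambda^\top K_u\text{ is the same function for all }u\in C\}.$$

The *linear rank* of (1) is $\ell=\dim\Lambda$. The system is *linearizable* if $\ell=n$.

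Let the rows of a matrix $P$ form a basis of $\Lambda$, with $P=I$ if $\ell=n$. Then $B=PK_u$ does not depend on $u\in C$. Write $L_tu=\int_0^tBu\,ds$ for the state of the linear system $\dot z=B(t)u$, $z(0)=0$. By Lemma 3.4, $L_t$ is onto $\mathbb R^\ell$ for $t>0$. The next lemma explains the terminology.

**Lemma 3.6**

(i) *If $\bar u$ is regular, there is an analytic submersion $\eta$, defined near $E(\bar u)$, such that $\eta(E(u))=L_Tu$ locally at $\bar u$.*

(ii) *If $\ell=n$, then*

$$x_u(t)=\Psi_t(L_tu)\qquad\forall u\in C,\ 0<t\le T, \tag{4}$$

*where $\Psi_t$ is analytic on the open convex set $L_t\mathcal O$ and is a local diffeomorphism at every point of $L_tC$.*

*Proof* By (2), $L_t=P\Phi_u(t)^{-1}DE_t(u)$ for $u\in C$.

(i) Lemma 2.4 gives $\eta$, with the required identity in an $L_\infty$-neighborhood of $\bar u$. The intersection of $C$ with a small ball of $H$ about $\bar u$ is mapped by $E$ into the domain of $\eta$. The identity extends to this set by analyticity along segments from $\bar u$.

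(ii) For $v\in\ker L_t$, we have $DE_t(u)v=0$ on $C$, hence on $\mathcal O$. Since $\mathcal O$ is convex, $E_t=\Psi_t\circ L_t$. Composing with affine right inverses of $L_t$ shows that $\Psi_t$ is analytic. Finally, $D\Psi_t(L_tu)=\Phi_u(t)$ for $u\in C$. □

For autonomous systems, $\ell$ can be computed from the Lie brackets $[X,Y]=DY\,X-DX\,Y$. Write $\operatorname{ad}_fX=[f,X]$. The *ideal generated* by a family of vector fields is the smallest vector space that contains the family and is closed under brackets with $f,g_1,\dots,g_m$. Let $\mathcal J$ be the ideal generated by all $[g_j,\operatorname{ad}_f^kg_i]$, $k\ge0$. The case $\ell=n$ of the following lemma is the classical linearization criterion, which goes back to Krener [14]; see also [16].

**Lemma 3.7** *If (1) is autonomous, then $\Lambda=\mathcal J(x_0)^\perp$. Moreover, $\ell\le n-\dim\mathcal J(y)$ for every $y\in R$.*

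*Proof* Every solution $q$ of the adjoint equation along $u$ satisfies

$$\frac{d}{ds}\langle q,X(x_u)\rangle=\Big\langle q,\big[f+\textstyle\sum_ju_j(s)g_j,\,X\big](x_u)\Big\rangle. \tag{5}$$

Put $\sigma_X(u,s)=\langle\Phi_u(s)^{-\top}\lambda,X(x_u(s))\rangle$, and suppose that $\sigma_X$ is independent of $u\in C$. Continue $u$ after time $s$ by an arbitrary constant in $U$ and take the right derivative. By (5), $\sigma_{[g_j,X]}=0$, and $\sigma_{[f,X]}=\partial_s\sigma_X$ is independent of $u$.

If $\lambda\in\Lambda$, we can start from $X=g_i$ and conclude that $\sigma_X=0$ for all $X\in\mathcal J$. Taking $s=0$ and $s=T$ gives $\Lambda\subset\mathcal J(x_0)^\perp$ and the stated inequality.

Conversely, let $\lambda\perp\mathcal J(x_0)$ and let $u\in C$ be polynomial. By (5), the $k$th time derivative of the analytic function $\sigma_{g_i}(u,\cdot)$ at $0$ is $\langle\lambda,\operatorname{ad}_f^kg_i(x_0)\rangle$, since all other terms involve elements of $\mathcal J$. Hence this function does not depend on the polynomial $u$. Lemmas 3.2 and 3.4 give $\lambda\in\Lambda$. □

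## 4 Rigidity analysis

We first show that an arbitrarily small piece of one fiber already determines the linear rank.

**Lemma 4.1** *Let $\bar u$ be a regular polynomial control and $y=E(\bar u)$. Let $\mathcal M$ be a connected, relatively open neighborhood of $\bar u$ in $\mathcal F_y$ that consists of regular controls. Then*

$$\mathcal N:=\sum_{u\in\mathcal M}\ker DE(u)$$

*has codimension $\ell$ in $L_\infty$.*

*In particular, suppose that the fiber over a regular target is star-shaped about a control $u^*$ with $DE(u^*)$ onto. Then $\ell=n$. This applies whenever such a fiber is convex.*

*Proof* We have $\mathcal N\subset\ker L_T$, so $\operatorname{codim}\mathcal N\ge\ell$. Put $\bar Lv=\int_0^TK_{\bar u}v\,ds$. Since $\mathcal N\supset\ker\bar L$ and $\bar L$ is onto, it suffices to show that every $\lambda\perp\bar L\mathcal N$ belongs to $\Lambda$.

The functional $\langle\lambda,\bar Lu\rangle$ has zero derivative along $\mathcal M$, so it equals a constant $c$ there. Fix $0<\tau<t<T$ and take $w$ from Lemma 3.4(iii). For $u$ near $\bar u$, the control equal to $u$ on $[0,t]$ and to $w(E_t(u))$ on $(t,T]$ belongs to $\mathcal M$. Therefore

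$$\int_0^t\lambda^\top K_{\bar u}u\,ds=\gamma(E_t(u)),\qquad\gamma(\xi):=c-\int_t^T\lambda^\top K_{\bar u}\,w(\xi)\,ds.$$

Differentiating with respect to $u$ and using (2), we obtain

$$\lambda^\top K_{\bar u}(s)=\mu_u^\top K_u(s)\quad(0\le s\le t),\qquad\mu_u:=\Phi_u(t)^\top\nabla\gamma(E_t(u)).$$

Suppose in addition that $u=\bar u$ on $[0,\tau]$. Then $K_u=K_{\bar u}$ on $[0,\tau]$, and controllability on this interval gives $\mu_u=\lambda$. Thus

$$\lambda^\top K_u=\lambda^\top K_{\bar u}\quad\text{on }[0,t]. \tag{6}$$

By analyticity along segments from $\bar u$, (6) holds for every $u\in C$ that agrees with $\bar u$ on $[0,\tau]$. Every $u\in C$ is a limit in $H$ of such controls as $\tau\to0$, so Lemma 3.2 extends (6) to $C$. Letting $t\to T$ gives $\lambda\in\Lambda$.

For the last assertion, choose a regular polynomial control in the fiber by Lemma 3.4(ii). Differentiation along segments from $u^*$ gives $\mathcal F_y\subset u^*+\ker DE(u^*)$. Hence $\mathcal N\subset\ker DE(u^*)$ and $\ell\ge n$. A convex fiber is star-shaped about each of its regular controls. □

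This leads to our first main result.

**Theorem 4.2** *Let Assumption 3.1 hold, let $\bar u$ be a regular control, and put $y=E(\bar u)$.*

(a) *Suppose that $y$ is a local minimizer of $\phi$ and that $A$ is locally quasimonotone at $\bar u$. Then every neighborhood of $y$ contains an analytic submanifold of dimension $n-\ell$ on which $\phi=\phi(y)$.*

(b) *This dimension is optimal. There is a smooth cost $\phi\ge0$ such that $A$ is locally monotone at $\bar u$ and the zero set of $\phi$ near $y$ is a submanifold of dimension $n-\ell$ through $y$.*

(c) *Suppose that $\phi$ aims at $y$. Then $A$ is pseudomonotone on $C$ if and only if the system is linearizable and $\phi\circ\Psi_T$ is pseudoconvex on $L_TC$.*

*Proof* (a) By Lemma 3.4(ii), we may assume that $\bar u$ is polynomial. Let $\Omega_0$ be a neighborhood of $y$ on which $\phi\ge\phi(y)$. Choose an open $L_\infty$-ball $\mathcal B$ about $\bar u$ that consists of regular controls, is mapped into $\Omega_0$ by $E$, and on which $A$ is quasimonotone. Let $\mathcal M$ be the component of $\bar u$ in the manifold $\mathcal F_y\cap\mathcal B$.

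Since $\ker DE(\bar u)$ has finite codimension, there are $u_1,\dots,u_q\in\mathcal M$ with $\sum_i\ker DE(u_i)=\mathcal N$. Consider

$$\Theta:\mathcal M^q\to\Omega_0,\qquad\Theta(v_1,\dots,v_q)=E\Big(\frac{v_1+\dots+v_q}{q}\Big).$$

Lemma 2.3(i) gives $\phi\circ\Theta\le\phi(y)$, so $\phi\circ\Theta=\phi(y)$.

The derivative of $\Theta$ at $(u_1,\dots,u_q)$ has range $DE(\hat u)\mathcal N$, where $\hat u\in\mathcal B$ is the mean of the $u_i$. The map $DE(\hat u)$ is onto, and $\operatorname{codim}\mathcal N=\ell$ by Lemma 4.1. Hence this range has dimension at least $n-\ell$. Restricted to a suitable small submanifold of dimension $n-\ell$, the map $\Theta$ is an analytic embedding. This proves (a).

(b) Take $\eta$ from Lemma 3.6(i), and let $\phi\ge0$ be smooth and equal to $|\eta-\eta(y)|^2$ near $y$. Locally at $\bar u$ we have $J(u)=|L_T(u-\bar u)|^2$, which is convex.

(c) Since $y$ is interior to $R$, it is a strict local minimizer of $\phi$. If $A$ is pseudomonotone, (a) forces $\ell=n$. When $\ell=n$, formula (4) gives, with $\psi=\phi\circ\Psi_T$,

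$$\langle Au,v-u\rangle=\langle\nabla\psi(L_Tu),L_Tv-L_Tu\rangle\qquad\forall u,v\in C.$$

So $A$ is pseudomonotone on $C$ exactly when $\nabla\psi$ is pseudomonotone on $L_TC$. □

*Remark 4.3* Let $\ell<n$ and let $\phi$ aim at a regular target $y$.

(a) Changing the operator does not help. By Lemma 4.1, the set $\mathcal F_y$ of optimal controls is not convex. By Lemma 2.2, it is not the solution set of any continuous pseudomonotone variational inequality in $H$.

(b) The limit in [23, Theorem 4.4] is the solution nearest to the starting point. Klee [12] proved that a weakly closed subset of a Hilbert space is convex if every point of the space has exactly one nearest point in it. Since $\mathcal F_y$ is weakly compact and not convex, some point of $H$ has at least two nearest optimal controls. Convexity of Chebyshev sets is used in a similar way in [5].

We next consider the class of all convex costs, used in [23]. No target has to be attainable here.

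**Theorem 4.4** *Let Assumption 3.1 hold and let $n\ge2$. The following are equivalent.*

(a) *$A$ is pseudomonotone on $C$ for every convex $\phi\in C^1(\mathbb R^n)$.*

(b) *$A$ is quasimonotone on $C$ for every linear $\phi$.*

(c) *$E=a/\rho$ on $C$, where $a:H\to\mathbb R^n$ and $\rho:H\to\mathbb R$ are continuous affine maps and $\rho>0$ on $C$.*

*If they hold, the system is linearizable.*

*Proof* Clearly (a) implies (b). Assume (b). By Lemma 2.3(i), the preimage in $C$ of every closed half-space is convex. The same then holds for every closed convex set. In particular the fibers are convex, and Lemma 4.1 gives $\ell=n$.

Preimages of lines are also convex, so $\Psi_T$ sends each segment of $L_TC$ into a line. Apply Lemma 2.5 on a small ball in $L_TC$. We obtain

$$(b^\top z+\beta)\Psi_T(z)=Sz+d,\qquad\text{with }\begin{pmatrix}S&d\\ b^\top&\beta\end{pmatrix}\text{ invertible}.$$

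By analyticity the identity holds on $L_T\mathcal O$. A zero of $b^\top z+\beta$ in that set would also be a zero of $Sz+d$, which is impossible. After a change of sign if necessary, this gives (c).

Assume (c). Direct differentiation gives

$$DE(u)(v-u)=\frac{\rho(v)}{\rho(u)}\big(E(v)-E(u)\big).$$

Thus $\langle Au,v-u\rangle$ has the sign of $\langle\nabla\phi(E(u)),E(v)-E(u)\rangle$. Likewise, $\langle Av,v-u\rangle$ has the sign of $\langle\nabla\phi(E(v)),E(v)-E(u)\rangle$. Monotonicity of $\nabla\phi$ yields (a). □

We turn to the Minty condition. It makes the set of optimal controls star-shaped, but the center may be a control at which $DE$ is not onto. The next lemma shows that one star-shaped fiber produces a scaling symmetry of the whole system. For a given $u^*$, write $u_s=u^*+s(u-u^*)$.

**Lemma 4.5** *Let $y$ be a regular target and let $\mathcal F_y$ be star-shaped about $u^*$. If $u\in\mathcal O$, $DE(u)$ is onto and $v\in\ker DE(u)$, then*

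$$DE(u_s)v=0\quad(0\le s\le1),\qquad D^2E(u)(u-u^*,v)=0. \tag{7}$$

*Proof* Choose a regular polynomial control $\bar u\in\mathcal F_y$. Fix $0<t<T$ and $0<s\le1$. For $u$ near $\bar u$, let $\tilde u$ equal $u$ on $[0,t]$ and $w(E_t(u))$ on $(t,T]$. Then $\tilde u\in\mathcal F_y$, so $\tilde u_s\in\mathcal F_y$.

Consequently $E_t(u_s)=E_t(\tilde u_s)$ is found by solving (1) backwards from $y$ with the control $u^*+s(w(E_t(u))-u^*)$. It thus depends on $u$ only through $E_t(u)$. Since $E_t$ is a submersion near $\bar u$, the linear map

$$\big(DE_t(u),DE_t(u_s)\big):L_\infty\to\mathbb R^{2n}$$

has rank at most $n$ for $u$ near $\bar u$.

Its minors, evaluated on fixed directions, are analytic in $u$. The rank bound therefore holds on $\mathcal O$, and by continuity also for $t=T$ and for $s=0$. When $DE(u)$ is onto, the bound gives the first identity in (7). Differentiation at $s=1$ gives the second. □

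Let $B_\delta$ denote the open ball of radius $\delta$ about $0$ in $\mathbb R^n$. We say that $E$ is *homogeneous over $y$ with vertex $u^*\in C$* if the following holds. There are continuous homogeneous polynomials $Q_1,\dots,Q_n$ on $L_\infty$, of degrees $d_j\ge1$, and an analytic diffeomorphism $\Psi$ from some $B_\delta$ onto an open subset of $\Omega$, with $\Psi(0)=y$, such that for $u\in C$

$$E(u)\in\Psi(B_\delta)\iff|Q(u-u^*)|<\delta,\qquad\text{and then}\quad E(u)=\Psi(Q(u-u^*)). \tag{8}$$

Graded structures of this kind occur in the realization of finite Volterra series [6].

**Theorem 4.6** *Let Assumption 3.1 hold.*

(a) *Let $y$ be a regular target and $u^*\in C$. There is a cost aiming at $y$ with $u^*\in M(A,C)$ if and only if $E$ is homogeneous over $y$ with vertex $u^*$.*

(b) *Suppose that the system is not linearizable. Then, for almost every regular target $y$, every cost aiming at $y$ has $M(A,C)=\emptyset$. If $DE(u)$ is onto for all $u\in C$, this holds for every regular target.*

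*Proof* (a) Suppose that (8) holds. Take a smooth nondecreasing $\chi$ on $[0,\infty)$ that vanishes only at $0$ and equals $1$ on $[\delta^2/2,\infty)$. Set $\phi=\chi(|\Psi^{-1}|^2)$ on $\Psi(B_\delta)$ and $\phi=1$ elsewhere. This cost aims at $y$, and $J(u)=\chi(|Q(u-u^*)|^2)$ on $C$. Lemma 2.3(ii) gives $u^*\in M(A,C)$.

Conversely, let $\phi$ aim at $y$ and let $u^*\in M(A,C)$. By Lemma 2.3(ii), $\mathcal F_y$ is star-shaped about $u^*$. Let $P_k$ be the homogeneous term of degree $k\ge1$ in the Taylor series of $E$ at $u^*$. For $u\in\mathcal O$ and small $s$,

$$s\,DE(u_s)v=\sum_{k\ge1}s^k\,DP_k(u-u^*)v.$$

Lemma 4.5 and analyticity in $s\in[0,1]$ now give

$$\ker DE(u)=\bigcap_{k\ge1}\ker DP_k(u-u^*)\qquad\text{whenever }DE(u)\text{ is onto}. \tag{9}$$

Fix a regular $\bar u\in\mathcal F_y$. By (9), we can select $n$ scalar components $Q_1,\dots,Q_n$ of the $P_k$ with independent differentials at $\bar u-u^*$. Put $\tilde Q(u)=Q(u-u^*)$. Since $E(\bar u_s)\equiv y$, we have $\tilde Q(\bar u)=0$.

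By (9) and Lemma 2.4, $\tilde Q=\gamma\circ E$ near $\bar u$, and $D\gamma(y)$ is invertible. Let $\Psi=\gamma^{-1}$ on a small ball $B_\delta$. The set

$$\mathcal O_\delta=\{u\in\mathcal O:|\tilde Q(u)|<\delta\}$$

is open, contains $\bar u$, and is star-shaped about $u^*$. Hence it is connected, and $E=\Psi\circ\tilde Q$ on all of $\mathcal O_\delta$.

It remains to obtain the equivalence in (8). By compactness of $R$, there is $\epsilon>0$ such that $E(u)\in\Psi(B_{\delta/2})$ whenever $u\in C$ and $J(u)<\phi(y)+\epsilon$. For such $u$, all the $u_s$ satisfy the same inequality. Thus $|\tilde Q(u_s)|$ starts at $0$ and never equals $\delta/2$, so $u\in\mathcal O_\delta$. Now (8) holds with any radius $\delta_1\le\delta$ for which $\phi<\phi(y)+\epsilon$ on $\Psi(B_{\delta_1})$.

(b) Let $\mathcal V$ be the union of the sets $M(A,C)$ over all costs that aim at regular targets. The exceptional targets form the set $E(\mathcal V)$. By Lemmas 2.3(ii) and 4.1, $DE$ is not onto at any point of $\mathcal V$. This proves the last assertion.

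Sard's theorem is not directly available in infinite dimensions, so we reduce to a finite-dimensional map. Assume $\mathcal V\ne\emptyset$, fix $u^*\in\mathcal V$, and take $\bar u,\tilde Q,\Psi$ as in (a). Let $W$ be the closed subspace of all $w\in L_\infty$ such that

$$D^2E(u)(w,v)=0\quad\text{whenever }u\in\mathcal O,\ DE(u)\text{ is onto and }v\in\ker DE(u).$$

The second identity in (7) holds with each point of $\mathcal V$ as center. Subtracting gives $\mathcal V\subset u^*+W$.

Let $w\in W$. By Lemma 2.4, $DE(u)w$ is an analytic function of $E(u)$ near $\bar u$. Hence

$$D\tilde Q(u)w=X_w(\tilde Q(u))$$

near $\bar u$, for a unique analytic germ $X_w$ at $0\in\mathbb R^n$, which depends linearly on $w$. As before, this identity extends to $\mathcal O_{\delta'}$ for small $\delta'$. Replace $u$ by $u_s$ and use that $\tilde Q$ is open at $\bar u$. For the $j$th component we get

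$$X_w^j(s^{d_1}z_1,\dots,s^{d_n}z_n)=s^{d_j-1}X_w^j(z)\qquad(z\text{ near }0,\ 0<s\le1).$$

So $X_w^j$ is a polynomial of degree less than $d_j$. Consequently $W_0=\{w\in W:X_w=0\}$ has finite codimension in $W$.

By analyticity, $W_0$ consists of the $w\in W$ with $DE(u)w=0$ for all $u\in\mathcal O$. In particular it is closed. On the convex set $\mathcal O\cap(u^*+W)$, the map $E$ therefore factors through an analytic map $e$ on an open subset of the finite-dimensional space $W/W_0$. At the images of points of $\mathcal V$, the derivative $De$ is not onto. Sard's theorem, applied to $e$, shows that $E(\mathcal V)$ is a null set. □

The last two results concern a single cost, with no assumption on its minimizers.

**Theorem 4.7** *Let Assumption 3.1 hold, let $A$ be quasimonotone on $C$, and let $0<t<T$. Every point in a dense open subset of $E_t(C)$ has a neighborhood $\Omega_0$ with a $C^1$ submersion $h:\Omega_0\to\mathbb R^r$, $0\le r\le n$, having the following properties on $C_0=\{u\in C:x_u(t)\in\Omega_0\}$.*

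(a) *$J(u)$ depends on $u|_{[0,t]}$ only through $h(x_u(t))$.*

(b) *Each functional $u\mapsto h_i(x_u(t))$ is convex on every convex subset of $C_0$.*

*Proof* Consider the interior controls whose linearization is controllable on both $[0,t]$ and $[t,T]$. By Lemma 3.4 and analyticity, they form a dense open subset of $C$. Their states at time $t$ form an open set $\Sigma\subset\mathbb R^n$ that is dense in $E_t(C)$.

For $\xi\in\Sigma$ and an admissible control $w$ on $[t,T]$, let $V(\xi,w)$ be the resulting terminal cost. Let $\Pi(\xi)$ be the span of all the vectors $\nabla_\xi V(\xi,w)$. Its dimension is lower semicontinuous and bounded, so it is locally constant on a dense open subset of $\Sigma$. Fix $\xi_0$ in this subset and put $r=\dim\Pi(\xi_0)$.

By analyticity, the interior controls $w$ with controllable linearization from $\xi_0$ are dense. Choose $w_1,\dots,w_r$ among them so that the $\nabla_\xi V(\xi_0,w_i)$ form a basis of $\Pi(\xi_0)$. At the corresponding endpoints $\nabla\phi\ne0$. Controllability thus gives $v_i\in L_\infty$ with $D_wV(\xi_0,w_i)v_i<0$.

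For $\xi$ near $\xi_0$ and $s$ in a fixed small interval about $0$, the control $w_i+sv_i$ is admissible and $V(\xi,w_i+sv_i)$ has negative derivative in $s$. The implicit function theorem defines $h_i$, with values in this interval, by

$$V\big(\xi,w_i+h_i(\xi)v_i\big)=c_i:=V(\xi_0,w_i).$$

The gradients $\nabla h_i(\xi)$ belong to $\Pi(\xi)$ and are independent near $\xi_0$, so they span $\Pi(\xi)$ there. Choose $\Omega_0$ so that the level sets of $h$ in it are connected. Every $V(\cdot,w)$ is constant on these level sets, which proves (a).

For (b), let $u,u'$ and $u''=\theta u+(1-\theta)u'$ lie in $C_0$, with $\theta\in[0,1]$. Put $s=h_i(x_u(t))$ and $s'=h_i(x_{u'}(t))$. Continue $u$ and $u'$ after time $t$ by $w_i+sv_i$ and $w_i+s'v_i$, respectively. Both resulting controls have cost $c_i$. Lemma 2.3(i) gives

$$V\big(x_{u''}(t),\,w_i+(\theta s+(1-\theta)s')v_i\big)\le c_i.$$

Since $V$ decreases strictly in the direction $v_i$, we conclude that $h_i(x_{u''}(t))\le\theta s+(1-\theta)s'$. □

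With several inputs there is a further obstruction. Goh's condition [9] is classically a necessary condition along a singular optimal control. We adapt its standard proof [1, Chapter 20] to show that quasimonotonicity imposes it along every control.

**Theorem 4.8** *Let Assumption 3.1 hold, let (1) be autonomous, and let $A$ be quasimonotone on $C$. Then $\langle\nabla\phi,X\rangle=0$ on $R$ for every $X$ in the ideal generated by the brackets $[g_i,g_j]$. If $f=0$, then $J(u)$ depends only on $\int_0^Tu\,dt$.*

*Proof* Let $u$ be regular and polynomial, and put $y=E(u)$. For $v\in\ker DE(u)$,

$$J(u\pm\epsilon v)=J(u)+\tfrac12\epsilon^2\langle\nabla\phi(y),D^2E(u)(v,v)\rangle+o(\epsilon^2).$$

By Lemma 2.3(i),

$$\langle\nabla\phi(y),D^2E(u)(v,v)\rangle\ge0\qquad\forall v\in\ker DE(u). \tag{10}$$

Let $Y_i^s$ be the push-forward of $g_i$ by the flow of (1), with control $u$, from time $s$ to time $T$. Put $Y_v^s=\sum_iv_i(s)Y_i^s$. By variation of constants, for small $v$ the point $E(u+v)$ is the endpoint of $\dot q=Y_v^s(q)$, $q(0)=y$. Hence

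$$DE(u)v=\int_0^TY_v^s(y)\,ds,\qquad D^2E(u)(v,v)=2\int_0^TDY_v^s(y)\int_0^sY_v^r(y)\,dr\,ds.$$

Take $v_\omega=\chi(s)(e_i\cos\omega s+e_j\sin\omega s)$ with $\chi\in C_c^\infty(0,T)$. Two integrations by parts give, uniformly in $s$,

$$\int_0^sY_{v_\omega}^r(y)\,dr=\frac{\chi(s)}{\omega}\big(Y_i^s(y)\sin\omega s-Y_j^s(y)\cos\omega s\big)+O(\omega^{-2}).$$

It follows that $DE(u)v_\omega=O(\omega^{-2})$ and

$$\lim_{\omega\to\infty}\omega\,D^2E(u)(v_\omega,v_\omega)=\int_0^T\chi^2\,[Y_i^s,Y_j^s](y)\,ds.$$

A correction of size $O(\omega^{-2})$ places $v_\omega$ in $\ker DE(u)$ and does not change this limit. Push-forwards preserve brackets, so (10) yields

$$\int_0^T\chi^2\,\langle p_u,[g_i,g_j](x_u)\rangle\,ds\ge0.$$

Exchanging $i$ and $j$ and varying $\chi$, we find $\langle p_u,[g_i,g_j](x_u)\rangle\equiv0$. By Lemmas 3.2 and 3.4, this holds for all $u\in C$.

Now suppose that $\langle p_u,X(x_u)\rangle\equiv0$ for all $u\in C$. Replace $u$ by a constant $a\in U$ on $[s,s+\tau]$, take the right derivative at $s$ using (5), and let $\tau\to0$. Since $a$ is arbitrary, $[f,X]$ and all $[g_j,X]$ have the same property as $X$. Evaluation at time $T$ proves the first assertion.

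If $f=0$, then (3) and (5) show that $Au$ is constant in time. Hence $J$ is constant along every segment of $C$ on which $\int_0^Tu\,dt$ is constant. □

## 5 Applications to optimal control

We begin with the family of systems that contains all three control examples of [23].

*Example 5.1 (Oscillators)* Let $F$ be analytic on $\mathbb R$ with bounded derivative, and consider

$$\dot x_1=x_2,\qquad\dot x_2=F(x_1)+u,\qquad|u|\le1.$$

The examples of [23] have $F(x_1)=-x_1$ or $F=0$. The linearization is controllable along every control, and

$$X:=[g,\operatorname{ad}_f^3g]=(0,F''),\qquad[f,X]=(-F'',\,x_2F''').$$

If $F$ is not affine, these vectors are independent at some point of $R$. Lemma 3.7 then gives $\ell=0$. The pendulum $F(x_1)=-\sin x_1$ is an instance.

For such $F$, let $y$ be reached by a control with $\|u\|_\infty<1$. By Theorem 4.2(a), no nonconstant analytic cost with a local minimum at $y$ has a quasimonotone gradient $A$. This includes the partial target $\phi(x)=(x_1-y_1)^2$. By Theorem 4.6(b), no cost aiming at $y$ satisfies the Minty condition. Both conclusions hold for every horizon and for arbitrarily weak nonlinearities.

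*Example 5.2 (A pseudomonotone, nonmonotone control problem)* On $\Omega=\{x_1>0\}$, consider

$$\dot x_1=-x_1x_2,\qquad\dot x_2=-x_2^2+x_1u,\qquad x(0)=(\tfrac16,\tfrac16),\quad|u|\le1,\quad T=4.$$

The solution is $x=(1/z_1,\,z_2/z_1)$, where $\dot z_1=z_2$, $\dot z_2=u$ and $z(0)=(6,1)$. Here $z_1\ge2$ on $[0,4]$. By Theorem 4.4 and Remark 3.3, every convex $C^1$ cost satisfies the hypotheses of [23] on $C$. For $\phi(x)=-x_1$ we get $J=-1/z_1(T)$, so $A$ is not monotone.

*Example 5.3 (Minty without pseudomonotonicity)* Let

$$\dot x_1=u,\qquad\dot x_2=x_1^3,\qquad x(0)=0,\quad|u|\le1,\quad\phi(x)=|x|^2.$$

The target $0$ is regular, as the trajectory with $x_1(t)=\epsilon\sin(2\pi t/T)$ shows for small $\epsilon>0$. The components of $E$ are homogeneous of degrees $1$ and $3$, so $0\in M(A,C)$. Since $[g,[f,g]]=(0,-6x_1)$, the system is not linearizable, and $A$ is not quasimonotone. Thus the exceptional set in Theorem 4.6(b) can be nonempty.

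*Example 5.4 (Unicycle)* Let $\dot x=(u_1\cos x_3,\,u_1\sin x_3,\,u_2)$ with $U=[-1,1]^2$. The fields $[g_1,g_2]$ and $[g_2,[g_1,g_2]]$ span the first two coordinate directions. By Theorem 4.8, quasimonotonicity requires $\partial_1\phi=\partial_2\phi=0$ on $R$. This excludes every cost that is sensitive to position on $R$, whether or not its optimal control is bang-bang.

Finally, we show that the hypothesis on the minimizer in Theorem 4.2 cannot be dropped. For one input and short horizons, convex state variables as in Theorem 4.7 are common.

**Proposition 5.5** *Let $\dot x=f(x)+g(x)u$ be analytic on a connected open set $\Omega$, and let $U$ be a compact interval. Suppose that $g,\operatorname{ad}_fg,\dots,\operatorname{ad}_f^{n-1}g$ are independent at some point. For every $x_0$ in a dense open subset of $\Omega$ there are $T_0>0$ and an analytic chart $h$ at $x_0$ such that all $h_i(x_u(T))$ are convex on $C$ when $T\le T_0$.*

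*Proof* Put $X_j=(-1)^j\operatorname{ad}_f^jg$. Let $k\le n-1$ be the largest index such that $X_0,\dots,X_k$ commute pairwise, and put $Z=[X_k,X_{k+1}]$. Take $x_0$ where $X_0,\dots,X_{n-1}$ are independent and, unless $Z\equiv0$, where $Z\ne0$. By analyticity, these points form a dense open set.

Choose coordinates $(z_0,\dots,z_k,\xi)$ near $x_0$ in which $X_j=e_j$ for $j\le k$. Since $X_{j+1}=\partial f/\partial z_j$ for $j\le k$,

$$g=e_0,\qquad f=\sum_{j<k}z_je_{j+1}+F(z_k,\xi),\qquad Z=\partial^2F/\partial z_k^2.$$

For small $T$, all admissible trajectories stay in this chart. If $Z\equiv0$, then $X_0,\dots,X_{k+1}$ commute, so $k=n-1$. There is then no variable $\xi$, the system is affine, and the assertion follows.

Otherwise, choose a basis of linear coordinates $h_i$ with $h_i(Z(x_0))>0$. Let $(\delta z,\delta\xi)$ solve the linearized equation in a direction $v$, and let $p$ be the costate for the cost $h_i$. The second derivative of $h_i(x_u(T))$ in the direction $v$ is

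$$\int_0^T\big\langle p,D^2F\,(\delta z_k,\delta\xi)^2\big\rangle\,dt\ \ge\ \kappa\|\delta z_k\|_{L_2}^2-c\|\delta\xi\|_{L_2}^2,$$

with $\kappa,c>0$ independent of $u\in C$ and of small $T$. The equation for $\xi$ involves only $(z_k,\xi)$. Gronwall's inequality therefore gives $\|\delta\xi\|_{L_2}\le c'T\|\delta z_k\|_{L_2}$, and the second derivative is nonnegative for small $T$. □

## 6 Final remarks

For analytic, accessible, control-affine systems and costs aiming at a regular target, pseudomonotonicity admits only linear dynamics written in other state variables. The Minty condition admits further systems, but only those with a homogeneous endpoint map and only for a null set of regular targets. These results concern the hypotheses of the convergence theory. They do not assert that a particular algorithm diverges when the hypotheses fail.

For a single cost with no regular optimal control, Theorems 4.7 and 4.8 give necessary conditions only, and Proposition 5.5 shows that nonlinear examples exist. A complete classification in that case remains open, as does the extension to partial differential equations.
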